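# Shallow vs. Deep Sum-Product Networks on Boolean Inputs: A Superpolynomial Gap for Generic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The known superpolynomial lower bounds for general constant-depth sum-product networks require the shallow network to compute the same polynomial as the deep one. We ask only that the two agree on Boolean inputs. We prove that, for almost every choice of weights in the deep networks of Delalleau and Bengio (with $n$ inputs and suitable logarithmic depth), any constant-depth network that matches them on $\{0,1\}^n$ has $n^{(\log n)^{\Omega(1)}}$ units. The shallow network may use negative weights and arbitrary powers, and need not be decomposable. We also show that, at every fixed depth, one more layer can save a superpolynomial number of units in exact computation on Boolean inputs. The proofs rely on the recent Euclidean price theorem for tensors.

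## 1 Introduction and prior work

A learner is judged by its values on the inputs that can occur. When those inputs are discrete, many different polynomials have the same values, and a shallow network is free to compute the easiest one. A proof that depth matters on such data has to exclude all of them.

Delalleau and Bengio [7] exhibited two families of deep sum-product networks, $\mathcal F$ and $\mathcal G$, whose polynomials are exponentially expensive with one hidden layer. Their proofs compare coefficients. Their paper ends by asking what happens on discrete inputs, where coefficients are no longer determined.

Later work has gone in two directions. The first restricts the shallow network. Decomposable networks [14] compute multilinear polynomials, which are determined by their Boolean values. Martens and Medabalimi [12] used this fact to obtain a depth hierarchy from [16], and Chillara *et al.* [5] made the multilinear hierarchy exponential. Cohen *et al.* [6] separated deep from shallow tensor decompositions for almost all weights. Lower bounds on Boolean inputs are also known under homogeneity or individual-degree restrictions [8, 9].

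The second direction allows general networks but keeps equality of polynomials. Limaye, Srinivasan and Tavenas [11] proved superpolynomial bounds at every constant depth. The 2026 lower bounds for general arithmetic circuits (see [13, 15, 18]) also concern coefficients.

There is an obstacle to combining the two directions. On Boolean inputs, constant-depth networks with negative weights simulate constant-depth threshold circuits (see [1]). A superpolynomial bound for $\mathcal F$ with short integer weights would therefore solve an open problem about threshold circuits. Real-valued outputs have allowed depth separations on Boolean inputs for ReLU networks [10]. We know of no earlier superpolynomial separation on these inputs between deep sum-product networks and unrestricted ones of every constant depth.

We prove one for *generic* weights, that is, weights that are algebraically independent over $\mathbb Q$. For large $n$, a network of fixed depth $D$ that matches a generic member of $\mathcal F$ on $\{0,1\}^n$ needs
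$$n^{(\log n)^{c}}\ \text{ units},\qquad c=4^{-D}/200 .$$
The same holds for generic members of $\mathcal G$ with at least $\log n$ product layers (Theorem 2). Counting parameters cannot give this, since a member of $\mathcal F$ has fewer than $n$ weights. We also obtain a superpolynomial gap between any two consecutive fixed depths on Boolean inputs (Theorem 3).

Since the inputs cannot be perturbed, we perturb the weights of the deep network. Two difficulties follow. The shallow weights become arbitrary power series in the perturbation, like the help polynomials of [2]. Moreover, every coefficient inside the shallow network may depend arbitrarily on the input. Our main contribution is a family of polynomials, together with a placement of their indices in the plane, that controls both effects at once.

Several tools come from earlier work. Blocks of two nearly incommensurable sizes, and the induction on depth that exploits them, come from [11]. Tensor prices and their upper bound through two auxiliary points are due to OpenAI [13]; see also [15, 18]. Zhu and Ren [18] used secret sharing to make price bounds tight, and we do the same.

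Our bounds are quasipolynomial. They apply to exact agreement and to agreement in the limit, but give no explicit error threshold. They imply no new lower bound for Boolean circuits.

Section 2 fixes the model. Section 3 proves the lower bound for an auxiliary family $\mathcal P$, and Section 4 transfers it to $\mathcal F$ and $\mathcal G$. All logarithms of numbers are in base 2.

## 2 Sum-product networks

**Definition 1.** *A network is a directed acyclic graph with a designated output unit. Its input units hold variables or the constant 1. A sum unit computes a linear combination of its predecessors, with one weight per predecessor. A product unit multiplies positive integer powers of its predecessors. The exponents are part of the network, while the weights are parameters.*

The *size* of a network is its number of units, inputs included. The *depth* of a unit is the length of the longest path to it from an input. The depth of the network is that of its output. Exponents and fan-in are unbounded.

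**Definition 2.** *A network $\mathcal N$ reaches a function $f$ on a finite set $X$ if the infimum of $\max_{x\in X}|\mathcal N(x)-f(x)|$ over all complex weights is zero.*

In particular, a network that computes $f$ on $X$ with real weights of any sign reaches $f$.

**Definition 3.** *A list of weights is generic if it is algebraically independent over $\mathbb Q$.*

Weights drawn from any joint density are generic with probability one. An explicit example is $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, by the Lindemann–Weierstrass theorem.

## 3 The family $\mathcal P$

### 3.1 Definition

Fix an integer $m\ge 8$ and put
$$m'=\lfloor\sqrt2\,m\rfloor,\qquad k=m+m',\qquad d=k(m+1),\qquad w=10m^3 .$$
Then $k\le 2.5m$ and $d+1\le 3m^2$. A *symbol* is an element of $\Sigma=\{0,1\}^w$. A *label* is an element of $\Lambda=\{0,1\}^{mw}$, which is a group under addition modulo 2.

Partition $\{1,\dots,mm'\}$ in two ways: into $m'$ *short* intervals of length $m$, and into $m$ *long* intervals of length $m'$. List all of them as $I_1,\dots,I_k$, in order of their left endpoints. We use $d$ blocks of variables:

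- For $i\le k$, a *main block* with variables $y_i(z,u)$, where $z\in\Sigma^{I_i}$ and $u\in\Sigma^m$. It is short or long according to $I_i$.
- For $i\le k$ and $j\le m$, a *label block* with variables $y_{ij}(u,\alpha)$, where $u\in\Sigma$ and $\alpha\in\Lambda$.

For each word $\omega=(\omega_{ij})\in\Lambda^{km}$, let
$$Q_\omega(y)=\sum_{z\in\Sigma^{mm'}}\ \prod_{i=1}^k\ \sum_{u\in\Sigma^m} y_i(z|_{I_i},u)\prod_{j=1}^m y_{ij}(u_j,\omega_{ij}),\qquad P=\sum_\omega Q_\omega .$$
We call the entries of $z$ *string symbols* and those of $u$ *link symbols*. If $P$ has $N$ variables, the family $\mathcal P$ consists of the functions
$$\varphi_\lambda(x)=P(\lambda_1x_1,\dots,\lambda_Nx_N),\qquad x\in\{0,1\}^N,$$
with positive weights $\lambda$.

For a set $S$ of blocks, let $t(S)$ be its number of main blocks. Its *imbalance* is
$$\beta(S)=m\cdot\#\{\text{short main blocks in }S\}-m'\cdot\#\{\text{long main blocks in }S\}.$$

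### 3.2 Theoretical results

The goal of this section is Corollary 1, a lower bound for reaching $\varphi_\lambda$ when $\lambda$ is generic. The proof has three steps:

(1) Let the shallow weights be polynomials in $y$, and split the result into terms of two kinds (Lemma 1).

(2) Show that both kinds have a lower price than the family $(Q_\omega)$ (Lemmas 2 to 4 and Proposition 1).

(3) Turn a network that reaches $\varphi_\lambda$ into one with such polynomial weights (Lemma 5 and Corollary 1).

For a field $K$, let $A_K$ be the quotient of $K[y]$ by all products of two variables from the same block, squares included. Then $A_K=\bigoplus_S V_S$, where $V_S$ is spanned by the monomials with one variable from each block of $S$. We regard elements of $V_S$ as tensors.

Write $h_S$ for the component of $h$ in $V_S$, and put $\hat h=h-h_\emptyset$. The *full component* is the one that uses all $d$ blocks. Any product of $d+1$ elements without constant term is zero.

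A *table* is a family $T=(T_\omega)_{\omega\in\Lambda^{km}}$ of full components; $Q=(Q_\omega)$ is an example. A network *produces* $T$ over $K$ if we can choose

- weights in $A_K$, the same for all $\omega$, and
- input values in $K$, separately for each $\omega$,

so that the output has full component $T_\omega$ for every $\omega$.

**Lemma 1.** *Let $p>d$ be prime, let $D\ge1$, and suppose that $a=\frac12m^{4^{-D}/2}$ is at least 1. Put $r=3s^2d^{d+1}$. A table produced over $\mathbb F_p$ with size $s$ and depth at most $D$ is a sum of at most $2^{d+1}$ tables of the form*
$$T_\omega=\sum_{\rho=1}^r L_{\omega,\rho}\otimes R_{\omega,\rho},\qquad L_{\omega,\rho}\in V_S,\quad R_{\omega,\rho}\in V_{\bar S}. \tag{1}$$
*Each of these tables has a single set $S$, with complement $\bar S$, and satisfies one of the following:*

*(i) $t(S)\ge a$, and $L_{\omega,\rho}$ does not depend on $\omega$;*

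*(ii) $|\beta(S)|\ge am$.*

*Proof.* Discard the units that do not feed the output, and fix $\omega$. We list some elements of $A_{\mathbb F_p}$ without constant term, which we call *nodes*, and give each a level. The nodes of level 0 are $\hat v$ for each weight $v$, and $\hat g=0$ for each input $g$. For a unit of depth $\delta\ge1$ with value $g$, we make $\hat g$ a node of level $2\delta$.

- If $g=\sum_e v_eg_e$, then $\hat g$ is a linear combination of the elements $\hat v_e$, $\hat g_e$ and $\hat v_e\hat g_e$.
- If $g=\prod_e g_e^{n_e}$, let $Z$ be the product of the factors with zero constant term, with their multiplicities. Add a node $\ell=\sum_e n_e\ln(1+\hat g_e/(g_e)_\emptyset)$ of level $2\delta-1$, where the sum is over the other factors. Then $g$ is a scalar multiple of $Z\exp(\ell)$. Both series stop at order $d$, so they are valid for $p>d$.

Thus every node of positive level is a linear combination of products of lower-level nodes. Products with more than $d$ factors vanish, and we drop them. At most $3s^2d$ products are used in all.

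Let $C_S$ be the span of the components $v_S$ of the weights. It has dimension at most $s^2$ and does not depend on $\omega$.

Let $U_S$ be the span of the tensors obtained as follows: take one of the listed products, distribute the blocks of $S$ among some of its factors, and multiply the corresponding components of those factors. Then $\dim U_S\le 3s^2d\cdot d^d=r$.

Let $J$ be the ideal generated by the $C_S$ with $t(S)\ge a$ and the $U_S$ with $|\beta(S)|\ge am$. Define $t_0=a$ and $t_j=4at_{j-1}^2$. Then $4at_j=(4a^2)^{2^j}$, so
$$t_{2D}=\frac m{4a}\le k,\qquad t_{2D-1}=\frac{\sqrt m}{4a}\le\frac{\sqrt m}3 .$$
We claim that $h_S\in J$ whenever $h$ is a node of level $j$ and $t(S)\ge t_j$. This is clear for $j=0$.

For $j>0$, the tensor $h_S$ is a linear combination of terms $\bigotimes_l h^{(l)}_{B_l}$, where the $B_l$ partition $S$ and $\prod_lh^{(l)}$ is a listed product. If some $t(B_l)\ge t_{j-1}$, the term lies in $J$ by induction.

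Otherwise, consider a part $B$ with $i_1$ short and $i_2$ long main blocks, where $t=i_1+i_2\ge1$. Since $|i_1^2-2i_2^2|\ge1$ and $t<t_{j-1}\le\sqrt m/3$,
$$|\beta(B)|\ \ge\ m|i_1-\sqrt2\,i_2|-i_2\ \ge\ \frac m{\sqrt2\,t}-t\ \ge\ \frac m{2t}\ \ge\ \frac{mt}{2t_{j-1}^2}.$$
Summing over the parts gives $\sum_l|\beta(B_l)|\ge 2am$. Hence either the parts of positive imbalance or those of negative imbalance have a union $B^*$ with $|\beta(B^*)|\ge am$. The product of their components lies in $U_{B^*}$, so the term lies in $J$. This proves the claim.

Applying the claim to the output shows that its full component lies in
$$\sum_{t(S)\ge a}C_S\otimes V_{\bar S}\ +\sum_{|\beta(S)|\ge am}U_S\otimes V_{\bar S}.$$
Choose such a decomposition for each $\omega$, always using the same basis of $C_S$. $\square$

We now need the price theorem. A *placed tensor* is a tensor with a point of the plane assigned to each index. A *diagonal* of size $q$ is a tensor $\sum_{j=1}^q e_j\otimes\dots\otimes e_j$. A diagonal with two indices is a *wire*.

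For a finite set $X$ in the plane, let $W(X)$ be half the perimeter of its convex hull, so that $W$ of two points is their distance. By Cauchy's formula, this is the normalized mean width used in [15, 18].

**Theorem 1** (OpenAI [13], in the form given in [18, Theorem 2.1 and Lemma 2.2]). *For every prime $p$, there is a nonnegative real function $H$ on placed tensors over $\mathbb F_p$, called the price, with the following properties.*

*(H1) Applying at each point a linear map to all the indices placed there, taken together, does not increase $H$. Unused points have no effect.*

*(H2) $H(0)=0$, and $H(T\otimes T')=H(T)+H(T')$ for nonzero $T,T'$.*

*(H3) A diagonal of size $q$ placed on $X$ has price $W(X)\log q$.*

*(H4) For tensors with a common format and placement in $X$, we have $H(T_1+\dots+T_q)\le\max_jH(T_j)+W(X)\log q$.*

*(H5) The price of a fixed tensor is jointly convex in the positions of its indices.*

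Put $\theta=1/m$, $\gamma=\sqrt{1-\theta^2}$ and $E_\pm=(\pm\gamma,\theta)$. To a table $T$ we attach a placed tensor $T^\sharp$, which depends linearly on $T$. Start from $\sum_\omega e_\omega\otimes e_\omega\otimes T_\omega$. Replace each label index of $T_\omega$ by two *shares*, through the map $e_\xi\mapsto\sum_{\alpha+\alpha'=\xi}e_\alpha\otimes e_{\alpha'}$. Then place the indices on the unit circle as follows.

| Indices | Points |
|---|---|
| The two copies of $\omega$ | $E_+$ and $E_-$ |
| The two shares of each label | $-E_+$ and $-E_-$ |
| String symbols of short main blocks | $(1,0)$ |
| String symbols of long main blocks | $(-1,0)$ |
| Link symbols of label blocks | $(0,1)$ |
| Link symbols of main blocks | $(0,-1)$ |

The next lemma is a case of the price formula for group codes attributed to [13] in [18]. We derive it directly from Theorem 1.

**Lemma 2.** *Let $\Omega$ be a finite abelian group. Place*
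$$\Psi=\sum_{\alpha,\alpha'\in\Omega}e_{\alpha+\alpha'}\otimes e_{\alpha+\alpha'}\otimes e_\alpha\otimes e_{\alpha'}$$
*at $(E_+,E_-,-E_+,-E_-)$. Then $H(\Psi)\ge2(1+\gamma)\log|\Omega|$.*

*Proof.* Let $B=\{0,E_+,E_-\}$, so that $W(B)=1+\gamma$. Consider the tensor with three pairs of indices
$$\Theta=\sum_{\alpha,\alpha'}(e_\alpha\otimes e_{\alpha'})\otimes(e_{\alpha+\alpha'}\otimes e_{\alpha'})\otimes(e_\alpha\otimes e_{\alpha+\alpha'}).$$
In its *base placement*, the three pairs sit at $0$, $E_+$ and $E_-$ respectively. Each pair determines the other two, so the base price is $2W(B)\log|\Omega|$.

Move a single index from its point $b\in B$ to a nearby point $z$. At the other two points of $B$, we can relabel the pairs so that they read the same two values as the pair from $b$. The tensor then becomes a product of two diagonals, with price
$$\big(W(B)+W((B\setminus\{b\})\cup\{z\})\big)\log|\Omega| .$$
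This is differentiable at $z=b$. Its gradient $q_b$ is the same for both indices of the pair. Since $W$ is invariant under translation, $\sum_bq_b=0$.

A finite convex function that has all its partial derivatives at a point is differentiable there [17, Theorem 25.2]. By (H5), the price of $\Theta$ therefore lies above its tangent plane at the base placement.

Now move both copies of $\alpha$ to $-E_+$ and both copies of $\alpha'$ to $-E_-$, and leave the two sums where they are. Within each pair, the two displacements add up to $-E_+-E_-$. The linear term is thus $\sum_b\langle q_b,-E_+-E_-\rangle=0$, so the new price is at least the base price. In this placement, $\Theta$ is obtained from $\Psi$ by copying $\alpha$ and $\alpha'$ locally, and (H1) concludes the proof. $\square$

**Lemma 3.** *We have $H(Q^\sharp)\ge H_0$, where $H_0=2w\big(mm'+km+(1+\gamma)km^2\big)$.*

*Proof.* The tensor $Q^\sharp$ is the product of a horizontal wire of size $|\Sigma|^{mm'}$, a vertical wire of size $|\Sigma|^{km}$, and the tensor $\Psi$ for $\Omega=\Lambda^{km}$. Both wires have length 2. Apply (H2), (H3) and Lemma 2. $\square$

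**Lemma 4.** *Let $p$ be odd, and let $T$ have the form (1) with property (i) or (ii). Then*
$$H(T^\sharp)\le H_0+m^{-2}\big(\log r-(a-5)mw\big).$$

*Proof.* Put $b=m^{-2}$. In case (i), let $c=(0,-b)$. In case (ii), let $c=(\pm b,0)$, with the sign of $\beta(S)$. The *source* of a block is $c$ if the block belongs to $S$, and the origin otherwise. Take the tensor product of the following:

1. A wire of size $r$ between $c$ and the origin.
2. For each symbol index, a wire from the source of its block to its assigned point.
3. For each label index, the tensor $\sum_{\alpha,\alpha'}e_{\alpha+\alpha'}\otimes e_\alpha\otimes e_{\alpha'}$, placed at the source of its block, $-E_+$ and $-E_-$.
4. A diagonal carrying $\omega$. It is placed on $\{E_+,E_-,0\}$ in case (i), and on $\{E_+,E_-,0,c\}$ in case (ii).

Contract the indices at $c$ with the entries of $L_{\omega,\rho}$, and those at the origin with the entries of $R_{\omega,\rho}$. In case (i), the contraction at $c$ does not need $\omega$. These are local maps, and their result is $T^\sharp$. So $H(T^\sharp)$ is at most the total price of items 1 to 4.

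The tensor in item 3 equals $|\Lambda|^{-1}\sum_\chi\chi\otimes\chi\otimes\chi$, where $\chi$ ranges over the $\pm1$ characters of $\Lambda$. Since $p$ is odd, it is locally equivalent to a diagonal of size $|\Lambda|$. Hence, if $c$ were the origin, the total price would be exactly $H_0$. It remains to bound the change caused by moving $c=(c_1,c_2)$.

For a unit vector $v$, we have $\|c-v\|\le1-\langle c,v\rangle+b^2/2$. In units of $w$, the linear terms for a block of $S$ are as follows:

- a short main block gives $-mc_1+mc_2$;
- a long main block gives $m'c_1+mc_2$;
- a label block gives $-c_2$ for its link and $m\theta c_2$ for its label, and these cancel.

Items 2 and 3 therefore change by at most
$$w\Big(-\beta(S)c_1+m\,t(S)c_2+\tfrac{b^2}2\big(2mm'+2km+km^2\big)\Big)\ \le\ wmb\,(-a+2).$$
Here we used $2mm'+2km+km^2\le4m^3$.

Item 4 changes only in case (ii), where by symmetry we may take $c=(b,0)$. The closed polygon through $E_-,0,c,E_+$ gives
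$$W(\{E_+,E_-,0,c\})\le\tfrac12\big(1+b+\|c-E_+\|+2\gamma\big)\le1+\gamma+\tfrac12(1-\gamma)b+\tfrac14b^2 .$$
Since $1-\gamma\le\theta^2=b$, item 4 changes by at most $km^2w\cdot\frac34b^2\le2wmb$. Finally, item 1 costs $b\log r$. Adding the three contributions proves the lemma. $\square$

**Proposition 1.** *Consider a network of size $s$ and depth at most $D$, where $D\ge1$. Give it weights in $A_{\mathbb C}[\varepsilon,\varepsilon^{-1}]$, and complex input values for each $\omega$. Suppose that the resulting table $T(\varepsilon)$ is a polynomial in $\varepsilon$ with $T(0)=Q$. Then*
$$\log s\ge5(a-7)m^4,\qquad\text{where } a=\tfrac12m^{4^{-D}/2}.$$

*Proof.* Suppose not. Then $a>7$, and the number $r$ of Lemma 1 satisfies
$$\log r\le2\log s+mw\le(a-6)mw .$$
Let $\kappa$ bound the degree of $T(\varepsilon)$, and choose an integer $\nu$ with $\pi\log(\nu\kappa+1)<\nu$.

The inputs and the coefficients of the weights generate a finitely generated subring of $\mathbb C$. Such a ring maps to $\mathbb F_p$ for infinitely many primes $p$. Indeed, the Nullstellensatz gives a homomorphism to a number field. Its image lies in some $\mathbb Z[\zeta,1/M]$ with $\zeta$ an algebraic integer, and the minimal polynomial of $\zeta$ has a root modulo infinitely many primes.

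Reduce everything modulo such a prime $p>\max(d,\nu\kappa+1)$. For each nonzero $\varepsilon\in\mathbb F_p$, the network now produces $T(\varepsilon)$ over $\mathbb F_p$. A finite subset of the unit circle has $W\le\pi$. So Lemmas 1 and 4, together with (H4), give
$$H(T(\varepsilon)^\sharp)\le H_0-10m^2+\pi(d+1)\le H_0-1 .$$

We remove $\varepsilon$ by interpolation, as in [3]. The tensor $(T(\varepsilon)^\sharp)^{\otimes\nu}$ has degree at most $\nu\kappa$ in $\varepsilon$. Its value at zero is thus a linear combination of its values at $\nu\kappa+1$ nonzero points. By Lemma 3, (H2) and (H4),
$$\nu H_0\le\nu(H_0-1)+\pi\log(\nu\kappa+1),$$
which contradicts the choice of $\nu$. $\square$

The next lemma is the step that needs generic weights. We number the variables of $P$ as $y_1,\dots,y_N$.

**Lemma 5.** *Let $K\subset\mathbb C$ be a finitely generated field containing generic $\lambda_1,\dots,\lambda_N$. There is a ring homomorphism $\sigma:K\to A_{\mathbb C}$ such that $\sigma(z)_\emptyset=z$ for all $z\in K$, and $\sigma(\lambda_j)=\lambda_j+y_j$ for all $j$.*

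*Proof.* Extend $\lambda$ to a transcendence basis $\tau$ of $K$. Define $\sigma$ on $\mathbb Q[\tau]$ as required on $\lambda$, and as the identity on the rest of the basis. A nonzero element is sent to an element with nonzero constant term, which is invertible. So $\sigma$ extends to $\mathbb Q(\tau)$.

Write $K=\mathbb Q(\tau)(\zeta)$, and let $q$ be the minimal polynomial of $\zeta$. The number $\zeta$ is a simple root of $q$, and the maximal ideal of $A_{\mathbb C}$ is nilpotent. By Hensel's lemma, $\sigma(q)$ has a root with constant term $\zeta$. Send $\zeta$ to this root. $\square$

We state the conclusion for quotients, because the family $\mathcal G$ will require it.

**Corollary 1.** *Let $\lambda$ be generic, and let $\iota:\{0,1\}^N\to\{0,1\}^n$ be any map. Let a network of size $s$ and depth at most $D$ reach $g$ on $\{0,1\}^n$. Let $g'$ be either the constant 1 or another function that it reaches. Suppose that, for all $x\in\{0,1\}^N$,*
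$$g'(\iota(x))\ne0\qquad\text{and}\qquad\varphi_\lambda(x)=g(\iota(x))/g'(\iota(x)).$$
*Then*
$$\log s\ge\big(\tfrac52\,m^{4^{-D}/32}-40\big)m^4 .$$

*Proof.* The values of the network on $\{0,1\}^n$ are integer polynomials in its weights. A point in the closure of the image of a polynomial map is the limit of that map along a formal Laurent curve [4, Section 20.6]. After truncating the curve, we get weights in $\mathbb C[\varepsilon,\varepsilon^{-1}]$ for which the output is $g+O(\varepsilon)$ on every Boolean input. Do the same for $g'$, using a single constant unit if $g'=1$.

Let $K$ be the field generated by $\lambda$ and the coefficients of these weights. Apply the map $\sigma$ of Lemma 5 to the coefficients. The two outputs become $\sigma(g)+O(\varepsilon)$ and $\sigma(g')+O(\varepsilon)$.

Given $\omega$, define $x_\omega\in\{0,1\}^N$ by switching off exactly the variables $y_{ij}(u,\alpha)$ with $\alpha\ne\omega_{ij}$. Then $\varphi_\lambda(x_\omega)=Q_\omega(\lambda)$. At the input $\iota(x_\omega)$, we therefore have
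$$\sigma(g)\,\sigma(g')^{-1}=Q_\omega(\lambda+y).$$
The full component of the right side is $Q_\omega$, since each monomial of $Q_\omega$ has one variable from each block.

At this input, $(\sigma(g')-g')^{d+1}=0$ and $g'\ne0$. Hence $\sigma(g')^{-1}=\sum_{j=0}^dc_{\omega,j}\,\sigma(g')^j$ for some complex numbers $c_{\omega,j}$. Join the two networks, and supply these numbers as $d+1$ new inputs. Then $d+1$ product units and one sum unit give the output $Q_\omega(\lambda+y)+O(\varepsilon)$.

The new network has depth at most $D+2$ and size at most $2s+2d+3\le2^{5m^4}s$. Proposition 1 gives the stated bound. $\square$

### 3.3 Discussion

The two kinds of terms in Lemma 1 are cheap for different reasons. A factor of kind (ii) is unbalanced, so it saves by moving sideways, but it must keep access to $\omega$. A factor of kind (i) may be balanced, but it needs no such access, so it saves by moving down.

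The triangle $\{0,E_+,E_-\}$ is nearly flat. Moving down then saves $\theta$ per label bit, while keeping access during a sideways move costs only about $\theta^2$ per bit. The links pass the first saving from the label blocks to the main blocks.

**For generic weights, the lower bound survives any recomputation of the weights and any Boolean re-encoding $\iota$ of the input.** In particular, the ability to simulate threshold circuits does not let the shallow network avoid it.

## 4 The families $\mathcal F$ and $\mathcal G$

### 4.1 Definition

We recall the two families of [7]. In both, all weights are positive.

A function of $\mathcal F$ of height $i$ has $n=4^i$ inputs. At height 0, it is a single variable. At height $i\ge1$, it is $\mu f_1f_2+\mu' f_3f_4$, where $f_1,\dots,f_4$ have height $i-1$, disjoint inputs and separate weights. Its network has depth $\log n$ and $n-1$ units besides the inputs.

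A function of $\mathcal G_{in}$ starts from $v^0=x\in\mathbb R^n$. It applies $i$ steps of the form
$$v^{t+1}_j=\prod_{l\ne j}(M_tv^t)_l ,$$
where each $M_t$ is an $n\times n$ matrix with zero diagonal, whose other entries are weights. The output is a weighted sum of the coordinates of $v^i$. Its network has $O(ni)$ units.

### 4.2 Theoretical results

The main result is Theorem 2. Its proof has two steps:

1. Compute $\varphi_\lambda$ by special choices of weights in the two architectures (Lemmas 6 and 7).
2. Show that generic weights are at least as hard as special ones (Lemma 8).

Theorem 3 then compares consecutive depths.

**Lemma 6.** *The polynomial $P$ has a formula with binary sums and products, with variables at its leaves, of depth at most $40m^4\log m-1$. For each fixed integer $q\ge1$, the function $\varphi_\lambda$ has a positive-weight network of depth at most $2q+3$ and size $2^{O(m^{4+1/q})}$.*

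*Proof.* Split $I_1,\dots,I_k$ into two consecutive halves. If $l$ is the first left endpoint in the second half, every position shared by the halves lies in $[l,l+m')$. Sum over the symbols at the shared positions, multiply the two halves, and recurse. Each position lies in exactly two intervals, so it is summed exactly once, when those two are separated. There are $\lceil\log k\rceil$ rounds, each of depth at most $m'w+1$.

For a single interval, whose string $z$ is now fixed, it remains to compute
$$\sum_uy_i(z,u)\prod_j\sum_\alpha y_{ij}(u_j,\alpha).$$
This takes depth at most $2mw+m$. The total is less than $38m^4\log m$.

For the second statement, use $q$ rounds that each split into at most $\lceil k^{1/q}\rceil$ pieces, with unbounded fan-in. A round takes two layers and has fan-in $2^{O(m^{4+1/q})}$. The displayed expression takes three more layers, whose sum units also supply the weights $\lambda$. $\square$

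**Lemma 7.** *Suppose that $80m^4\log m\le\log n$. Consider the architecture of $\mathcal F$ on $n$ inputs, or that of $\mathcal G_{in}$ with $i\ge\log n$. Then*
$$\varphi_\lambda=(g\circ\iota)/(g'\circ\iota)$$
*for some map $\iota:\{0,1\}^N\to\{0,1\}^n$, with a denominator that never vanishes. Here $g$ is computed by the architecture with real weights, and $g'$ is either another such function or the constant 1.*

*Proof.* By Lemma 6, $\varphi_\lambda$ has a binary formula of depth $h\le\frac12\log n-1$ whose leaves have the form $\lambda_jx_j$.

*The family $\mathcal F$.* A subnetwork with all inputs equal to 1 and all $(\mu,\mu')=(1,0)$ computes 1. At any positive height, setting its first input to $x_j$ and its top weight $\mu$ to $\lambda_j$ gives a leaf. We obtain a product with $(\mu,\mu')=(1,0)$, and a sum with $\mu=\mu'=1$ and $f_2=f_4=1$. By induction, any height of at least $h+1$ suffices. Here $g'=1$.

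*The family $\mathcal G$.* Define $z^0=v^0$ and $z^{t+1}=1/(M_tz^t)$, with reciprocals taken coordinatewise. As long as no denominator vanishes, $v^t$ is a nonzero scalar multiple of $z^t$ at each input.

Divide the coordinates into $\lfloor n/2\rfloor$ groups of size at least two, and keep equal values within each group. Every unit can then read every group, despite the zero diagonal. One group always holds 1, and so does every unused group. The map $\iota$ loads the bits $x_j$ into separate groups.

Say that $z^t$ *carries* a function if that function is a fixed linear combination of its coordinates. Suppose $z^t$ carries $f$, and choose $\eta>0$ such that $|\eta f|<1$ on all inputs. With two groups, the next step computes $1/(1+\eta f)$ and $1/(1-\eta f)$. The step after it computes the reciprocals of the first of these and of their sum, namely
$$1+\eta f\qquad\text{and}\qquad(1-\eta^2f^2)/2 .$$
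So two steps carry both $f$ and $f^2$. Products follow from $4ff'=(f+f')^2-(f-f')^2$.

The formula can therefore be evaluated in $2h$ steps, with at most $4\cdot2^h+1\le\lfloor n/2\rfloor$ groups. Further pairs of steps just carry the result. If $i$ is odd, we begin with one extra step, which carries the input bits because $1/(1+x_j)=1-x_j/2$ on $\{0,1\}$.

Thus $z^i$ carries both $\varphi_\lambda$ and 1. The two corresponding choices of output weights give $g$ and $g'$. $\square$

**Lemma 8.** *Suppose that $\mathcal N$ reaches, on $\{0,1\}^n$, the function computed by a network $\mathcal M$ with generic weights. Then $\mathcal N$ reaches the function computed by $\mathcal M$ with any complex weights.*

*Proof.* The functions reached by $\mathcal N$ form the Euclidean closure in $\mathbb C^{2^n}$ of the image of a polynomial map with integer coefficients. This set equals the Zariski closure, which is defined by polynomials over $\mathbb Q$. Substitute the values of $\mathcal M$ into these polynomials. We obtain polynomials over $\mathbb Q$ in the weights of $\mathcal M$. They vanish at a generic point, so they vanish identically. $\square$

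**Theorem 2.** *There is an absolute constant $n_0$ for which the following holds. Let $f$ have $n\ge n_0$ inputs and generic weights, and belong either to $\mathcal F$ or to $\mathcal G_{in}$ with $i\ge\log n$. Let $D\le\frac13\log\log\log n$. Then every network of depth at most $D$ that reaches $f$ on $\{0,1\}^n$ has size at least*
$$n^{(\log n)^c},\qquad\text{where } c=4^{-D}/200 .$$

*Proof.* Let $m$ be the largest integer with $80m^4\log m\le\log n$. For large $n$,
$$m\ge(\log n)^{1/5}\qquad\text{and}\qquad m^4\ge\frac{\log n}{160\log\log n}.$$
Choose generic positive $\lambda$. By Lemmas 7 and 8, a network of size $s$ and depth at most $D$ that reaches $f$ satisfies the hypotheses of Corollary 1. Hence
$$\frac{\log s}{\log n}\ \ge\ \frac{\frac52(\log n)^{4^{-D}/160}-40}{160\log\log n}.$$
We have $4^{-D}/160=c+4^{-D}/800$. The bound on $D$ gives
$$(\log n)^{4^{-D}/800}\ge2^{(\log\log n)^{1/3}/800},$$
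which grows faster than $\log\log n$. So $\log s/\log n\ge(\log n)^c$ for all large $n$, uniformly in $D$. $\square$

**Theorem 3.** *For every fixed $D\ge2$, there is $c>0$ such that the following holds for infinitely many $s$. Some network of size $s$ and depth $D+1$, with real weights, computes a function on Boolean inputs for which every real-weight network of depth at most $D$ needs more than $s^{(\log s)^c}$ units.*

*Proof.* Put $q=64\cdot4^D$, and choose $c>0$ such that
$$(1+2c)^{2q+3}(4+1/q)<4+2/q .$$
Suppose that the statement fails for all large $s$.

Take a network of large size $s$ and depth greater than $D$. Replace each unit of depth exactly $D+1$ by a network of depth at most $D$ and size at most $s^{(\log s)^c}$ with the same values on Boolean inputs. The total depth drops by at least one. The new size $s'$ satisfies $\log s'\le(\log s)^{1+2c}$.

Start from the network of depth at most $2q+3$ in Lemma 6, with generic $\lambda$ and large $m$. After at most $2q+3$ rounds of replacement, we have a network of depth at most $D$ for $\varphi_\lambda$. The logarithm of its size is $o(m^{4+2/q})$. Corollary 1 requires $\Omega(m^{4+2/q})$, a contradiction. $\square$

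### 4.3 Discussion

**For almost all weights, a network of $\mathcal F$, with $O(n)$ units and depth $\log n$, cannot be replaced by one of polynomial size and constant depth, even if only its Boolean inputs matter.** The same holds for $\mathcal G$ with $i=\lceil\log n\rceil$, which has $O(n\log n)$ units. The networks in Theorem 3 are not explicit and may have negative weights.

The gap is not limited to transcendental weights. Fix $n$ and any bound on the exponents. There are then finitely many networks within the depth and below the size in Theorem 2. By the proof of Lemma 8, the deep weights whose function is reached by one of them lie on an algebraic hypersurface. Some positive integer weights lie outside it. We do not show that short integers suffice, which for $\mathcal F$ would give a lower bound for threshold circuits.

## 5 Conclusion

For generic weights, the advantage of depth in $\mathcal F$, and in $\mathcal G$ with at least $\log n$ product layers, persists on Boolean inputs. It holds against every constant depth, with no restriction on signs, powers or decomposability. This answers the discrete-input question of [7] for almost all weights, with a superpolynomial gap.

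Two quantitative questions remain. The first is whether the gap on Boolean inputs is exponential in a power of $n$. The second is how large the error must be. Theorem 2 shows that the best error of each small shallow architecture is strictly positive, but it does not estimate that error.

## References

[1] Agrawal, M., Allender, E., and Datta, S. (2000). On TC⁰, AC⁰, and arithmetic circuits. *Journal of Computer and System Sciences*, **60**(2), 395–421.

[2] Arvind, V. and Srinivasan, S. (2010). Circuit lower bounds, help functions, and the remote point problem. In *Innovations in Computer Science*.

[3] Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, **17**, 87–97.

[4] Bürgisser, P., Clausen, M., and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.

[5] Chillara, S., Engels, C., Limaye, N., and Srinivasan, S. (2018). A near-optimal depth-hierarchy theorem for small-depth multilinear circuits. In *FOCS 2018*.

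[6] Cohen, N., Sharir, O., and Shashua, A. (2016). On the expressive power of deep learning: a tensor analysis. In *COLT 2016*.

[7] Delalleau, O. and Bengio, Y. (2011). Shallow vs. deep sum-product networks. In *NIPS 2011*.

[8] Forbes, M. A., Kumar, M., and Saptharishi, R. (2016). Functional lower bounds for arithmetic circuits and connections to Boolean circuit complexity. In *CCC 2016*.

[9] Hakoniemi, T., Limaye, N., and Tzameret, I. (2024). Functional lower bounds in algebraic proofs: symmetry, lifting, and barriers. In *STOC 2024*.

[10] Krishnan, N. and Mossel, E. (2026). Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.

[11] Limaye, N., Srinivasan, S., and Tavenas, S. (2021). Superpolynomial lower bounds against low-depth algebraic circuits. In *FOCS 2021*.

[12] Martens, J. and Medabalimi, V. (2014). On the expressive efficiency of sum product networks. arXiv:1411.7717.

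[13] OpenAI (2026). Work on Euclidean tensor prices and arithmetic circuit lower bounds. Cited through [18], where it appears as references 5–8.

[14] Poon, H. and Domingos, P. (2011). Sum-product networks: a new deep architecture. In *UAI 2011*.

[15] Raz, R. (2026). Exponential lower bounds for non-commutative circuits. arXiv:2612.06725.

[16] Raz, R. and Yehudayoff, A. (2009). Lower bounds and separations for constant depth multilinear circuits. *Computational Complexity*, **18**(2), 171–207.

[17] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[18] Zhu, Z. and Ren, J. (2026). General arithmetic circuit lower bounds for the Nisan–Wigderson polynomial. arXiv:2612.29936.
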